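\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
{\theoremstyle{remark}\newtheorem{remark}{Remark}\newtheorem{example}{Example}[section]}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\tV}{\widetilde V}
\newcommand{\tS}{\widetilde S}
\newcommand{\tK}{\widetilde K^{\calW}}
\newcommand{\tl}{\widetilde\lambda}
\newcommand{\dD}{d_{\partial\Omega}}
\newcommand{\vp}{{\bm p}}
\newcommand{\vq}{{\bm q}}
\newcommand{\vphi}{{\bm\phi}}
\newcommand{\vpsi}{{\bm\psi}}
\newcommand{\vtau}{{\bm\tau}}
\newcommand{\vom}{{\bm\omega}}
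\newcommand{\vT}{{\bm\Theta}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Deep least squares for the obstacle problem on open sets]{The limit of the deep first-order system least squares method for the obstacle problem on arbitrary open sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine what the deep first-order system least-squares (FOSLS) method for the obstacle problem computes on an arbitrary bounded open set. Its minimizers always converge, but in general to the solution for a different load: the proximal point of the given load with respect to an energy gap, which we prove to be convex. The limit is correct for all data if and only if the set is Kac regular. In particular, the method fails in the slit disk experiment that has been offered as evidence of its robustness, where the exact loss of every network exceeds $33$. We also prove that one fixed vector field, added to the flux with one trainable coefficient, restores convergence on every bounded open set.
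\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

First-order system least-squares (FOSLS) functionals are attractive losses for neural networks, because they contain only first derivatives and they control the error \cite{BB,Cai}. F\"uhrer \cite{Fuhrer} introduced such a functional for the obstacle problem. Acosta, Bel\'en, Bersetche and Borthagaray \cite{ABBB} minimize it over networks that satisfy all constraints by construction, and prove convergence on Lipschitz domains. Their method sees the domain only through sample points and a distance function, so it can be run on any bounded open set. They run it on a slit disk, and conclude that it is robust beyond the Lipschitz setting.

On a slit domain, however, the unknowns see different geometries. The displacement contains the distance function and vanishes on the slit. The flux is a continuous function on $\R^d$, and the sample points miss the slit, so the flux is treated as if there were no slit. It is natural to ask whether the method converges at all in such a situation, and to what.

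We answer this question for every bounded open set $\Omega$. Let $Sk$ solve the obstacle problem with load $k$ in $H^1_0(\Omega)$. Let $\tS k$ solve it among the functions of $H^1(\R^d)$ that vanish \emph{almost everywhere} outside $\Omega$. We prove that, for a given load $f$, the displacement converges to $Sf_*$ and the flux to $\nabla\tS f_*$, where $f_*$ is the unique solution of
\[
f_*+\tS f_*-Sf_*=f .
\]
The main step is to show that the difference between the two minimal energies, each of which is concave in the load, is convex. It follows that the method is correct for all data exactly when the two spaces coincide, a property known as Kac regularity. On the slit disk the spaces differ by infinitely many dimensions. Even so, a single additional parameter removes the defect, there and on every other bounded open set. Like those of \cite{ABBB}, our convergence results concern approximate minimizers of the loss, not the dynamics of training. Our lower bounds hold for all networks, however they are trained.

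\subsection{Related work}
The closest result is \cite[Theorem 4.3]{ABBB}, for Lipschitz domains. Other recent analyses of neural methods for obstacle problems include \cite{Alphonse,Damircheli,Khan}. We know of none that identifies the limit on a domain with a slit. In \cite{Zhang}, network classes adapted to $H(\Div)$ are constructed on Lipschitz domains.

The density of smooth fields in $H(\Div;\Omega)$ is proved by duality in \cite[Theorem I.2.4]{GR} for Lipschitz domains, and in \cite{Cervera} for two-sided extension domains. We use the same argument for cones. For Kac regularity we refer to \cite{HZ,Wirth}; it holds, for instance, for sets with $C^0$ boundary \cite{CHM}. Our convexity proof uses an idea from the differentiability theory of obstacle problems \cite{Mignot,RW}: the derivative with respect to the load solves a linear problem on the non-contact set. We prove the form of this statement that we need.

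That a lack of density can lead a method to a wrong limit is classical for Maxwell's equations \cite{Costabel}. For neural networks, Luo and Zhou \cite{LZ} describe such a failure by a modified equation, in the case of discontinuous coefficients on a smooth domain. Finally, discontinuous or kinked input features are an established way to represent cracks and interfaces \cite{Tseng,DEDEM}. What is new in our enrichment is that a single scalar coefficient suffices, together with a characterization of the fields that work.

\subsection{Organization of the paper}
Section \ref{sec:var} introduces a relaxed least-squares problem and solves it. Section \ref{sec:method} recalls the method and describes the enrichment. In Section \ref{sec:conv} we identify the closure of the network classes and prove the convergence theorems. Section \ref{sec:ex} works out the slit disk and a family of Lipschitz domains close to it.

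\section{Variational formulation and the relaxed problem}\label{sec:var}

Throughout, $\Omega\subset\R^d$ is a nonempty bounded open set, $f\in L^2(\Omega)$ and $g\in H^1_0(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and set
\[
V:=H^1_0(\Omega),\qquad \tV:=\{z\in H^1(\R^d): z=0\text{ a.e. in }\R^d\setminus\Omega\}.
\]
Here $H^1_0(\Omega)$ is the closure of $C_c^\infty(\Omega)$, and $V\subset\tV$ by zero extension. The set $\Omega$ is \emph{Kac regular} if $V=\tV$. Every $z\in\tV$ satisfies $\nabla z=0$ a.e.\ outside $\Omega$. We fix $C_P$ such that $\|z\|\le C_P\|\nabla z\|$ on $\tV$, and give both spaces the norm $\|\nabla\cdot\|$. Their cones of nonnegative functions are $V_+$ and $\tV_+$.

We recall that $z\mapsto z^+$ is continuous on both spaces. Moreover,
\begin{equation}\label{eq:ideal}
z\in\tV,\quad y\in V,\quad 0\le z\le y\quad\Longrightarrow\quad z\in V .
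\end{equation}
Indeed, if $y_n\in C_c^\infty(\Omega)$ tends to $y$, then $\min\{z,y_n^+\}$ has compact support in $\Omega$ and tends to $z$.

For $k\in L^2(\Omega)$, let $Sk$ and $\tS k$ be the minimizers of $I_k(v):=\frac12\|\nabla v\|^2-(k,v)$ over $g+V_+$ and $g+\tV_+$, respectively. The solution of the obstacle problem is $u_0:=Sf$. We define the multipliers
\[
\lambda_k(z):=(\nabla Sk,\nabla z)-(k,z),\qquad \tl_k(z):=(\nabla\tS k,\nabla z)-(k,z),\qquad z\in\tV .
\]
The variational inequalities for the two problems read
\begin{equation}\label{eq:kkt}
\lambda_k\ge0\text{ on }V_+,\quad\lambda_k(Sk-g)=0,\qquad\tl_k\ge0\text{ on }\tV_+,\quad\tl_k(\tS k-g)=0 .
\end{equation}
They imply, as usual, that $S$ and $\tS$ are $C_P$-Lipschitz from $L^2(\Omega)$ to $\tV$. Together with \eqref{eq:ideal} they also give, for $z\in\tV$,
\begin{equation}\label{eq:vanish}
\lambda_k(z)=0\ \text{ if }0\le z\le Sk-g,\qquad\tl_k(z)=0\ \text{ if }0\le z\le\tS k-g .
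\end{equation}

\subsection{The energy gap}
We compare the two problems by means of
\[
Tk:=\tS k-Sk,\qquad\calG(k):=I_k(Sk)-I_k(\tS k).
\]
Note that $(\nabla Tk,\nabla z)=\tl_k(z)-\lambda_k(z)$ for all $z\in\tV$. The following comparison properties are of a standard kind.

\begin{lemma}[comparison]\label{lem:comp}
For every $k\in L^2(\Omega)$:
\begin{enumerate}[(a)]
\item $Tk\ge0$ and $\tl_k(Tk)=\tl_k(Sk-g)=0$;
\item $\calG(k)=\frac12\|\nabla Tk\|^2$;
\item $\tl_k\le\lambda_k$ on $V_+$. In particular, $Tk\in V$ only if $Tk=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\rho:=Tk$. The function $z=(-\rho)^+$ satisfies $0\le z\le Sk-g$. Hence $\|\nabla z\|^2=\lambda_k(z)-\tl_k(z)\le0$ by \eqref{eq:kkt} and \eqref{eq:vanish}, and $\rho\ge0$. Both $\rho$ and $Sk-g$ now lie between $0$ and $\tS k-g$, so \eqref{eq:vanish} gives (a). Part (b) follows from the expansion $I_k(\tS k-\rho)=I_k(\tS k)-\tl_k(\rho)+\frac12\|\nabla\rho\|^2$.

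For (c), we split $z\in V_+$ as $z_n+r_n$, with $z_n:=\min\{z,n\rho\}$ and $r_n:=(z-n\rho)^+$. We have $z_n\in V_+$ by \eqref{eq:ideal} and $\tl_k(z_n)=0$ by \eqref{eq:vanish}. Thus $(\nabla\rho,\nabla z_n)=-\lambda_k(z_n)\le0$. On the other hand,
\[
(\nabla\rho,\nabla r_n)=\int_{\{z>n\rho\}}\big(\nabla\rho\cdot\nabla z-n|\nabla\rho|^2\big)\le\frac{\|\nabla z\|^2}{4n}.
\]
Letting $n\to\infty$ yields $(\nabla\rho,\nabla z)\le0$, as claimed. If $\rho\in V$, we may take $z=\rho$.
\end{proof}

The next theorem is the core of our analysis.

\begin{theorem}[convexity of the energy gap]\label{thm:convex}
The functional $\calG$ is convex and differentiable on $L^2(\Omega)$, with gradient $T$. Moreover,
\begin{equation}\label{eq:mono}
(k_1-k_0,Tk_1-Tk_0)\ge\|\nabla(Tk_1-Tk_0)\|^2\qquad\forall k_0,k_1\in L^2(\Omega).
\end{equation}
\end{theorem}
\begin{proof}
By minimality,
\[
-(h,S(k+h))\le I_{k+h}(S(k+h))-I_k(Sk)\le-(h,Sk).
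\]
Since $S$ is continuous, $k\mapsto I_k(Sk)$ has gradient $-S$. The same applies to $\tS$, so $\calG$ has gradient $T$. A functional with monotone gradient is convex, and it remains to prove \eqref{eq:mono}.

Let $h:=k_1-k_0$. For $t\in\R$, put $k_t:=k_0+th$, $y_t:=Sk_t-g$ and $\tilde y_t:=\tS k_t-g$. The last two are Lipschitz curves in a Hilbert space. They are therefore strongly differentiable for a.e.\ $t$, and are the integrals of their derivatives. Fix $t$ at which both derivatives $y'$ and $\tilde y'$ exist, and consider the closed subspaces
\[
E:=\overline{\operatorname{span}}\{z\in\tV:0\le z\le y_t\},\qquad\widetilde E:=\overline{\operatorname{span}}\{z\in\tV:0\le z\le\tilde y_t\}.
\]
Lemma \ref{lem:comp}(a) gives $E\subset\widetilde E$.

We first check that $y'\in E$. For $s>0$ we have $0\le(y_t-y_{t\pm s})^+\le y_t$, because $y_{t\pm s}\ge0$. Dividing by $s$ and letting $s\to0$, we obtain $(\mp y')^+\in E$, and so $y'\in E$. In the same way, $\tilde y'\in\widetilde E$.

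Next, let $z\in\tV$ with $0\le z\le y_t$. By \eqref{eq:ideal}--\eqref{eq:vanish}, the function $s\mapsto\lambda_{k_s}(z)$ is nonnegative on $\R$ and vanishes at $s=t$. Its derivative at $t$ is thus zero. Arguing likewise with $\tl$, we find
\[
(\nabla y',\nabla z)=(h,z)\quad\forall z\in E,\qquad(\nabla\tilde y',\nabla z)=(h,z)\quad\forall z\in\widetilde E .
\]
Since $y'$ is an admissible test function in both equations,
\[
\|\nabla(\tilde y'-y')\|^2=(h,\tilde y')-2(h,y')+(h,y')=(h,\tilde y'-y').
\]
We integrate over $t\in(0,1)$ and apply Jensen's inequality to the left-hand side. This gives \eqref{eq:mono}.
\end{proof}

\begin{remark}\label{rem:nested}
Lemma \ref{lem:comp} and Theorem \ref{thm:convex} hold, with the same proofs, for the pair $H^1_0(\Omega_1)\subset H^1_0(\Omega_2)$, where $\Omega_1\subset\Omega_2$ are any bounded open sets and integrals are taken over $\Omega_2$.
\end{remark}

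\subsection{The least-squares functional}
As in \cite{ABBB}, we work in $\calW:=V\times L^2(\Omega;\R^d)\times L^2(\Omega)$. For $\vp=(u,\vphi,\gamma)\in\calW$ and $z\in\tV$, we write
\[
\|\vp\|_\calW^2:=\|\nabla u\|^2+\|\vphi\|^2+\|\gamma\|^2,\qquad\Lambda_\vp(z):=(\gamma,z)+(\vphi,\nabla z).
\]
Given $\beta>0$, the loss is the continuous functional
\begin{equation}\label{eq:L}
\calL(\vp):=\beta\|\gamma+f\|^2+\|\nabla u-\vphi\|^2+\Lambda_\vp(u-g).
\end{equation}
Reference \cite{ABBB} uses $\beta=1$. The weight appears in \cite{Fuhrer}, where it is also noted that the functional is not convex in general. We consider the closed convex sets
\[
K^\calW:=\{\vp\in\calW:u\ge g,\ \Lambda_\vp\ge0\text{ on }V_+\},\qquad
\tK:=\{\vp\in\calW:u\ge g,\ \Lambda_\vp\ge0\text{ on }\tV_+\}.
\]
The first is the admissible set of \cite{ABBB}; its second constraint says that $\gamma\ge\Div\vphi$ in $\Omega$. It contains the exact solution $\vp_0:=(u_0,\nabla u_0,-f)$, for which $\calL(\vp_0)=0$. We shall see that networks reach only the subset $\tK$. We call the minimization of $\calL$ over $\tK$ the \emph{relaxed problem}.

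For $k\in L^2(\Omega)$, let $\vq(k):=(Sk,\nabla\tS k,-k)$. Since $\Lambda_{\vq(k)}=\tl_k$, this triple belongs to $\tK$. The following result reduces the relaxed problem to a minimization over loads.

\begin{proposition}[reduction to the load]\label{prop:split}
Let $\Phi(k):=\beta\|k-f\|^2+2\calG(k)$. Then $\calL(\vq(k))=\Phi(k)$, and every $\vp=(u,\vphi,-k)\in\tK$ satisfies
\[
\calL(\vp)\ge\Phi(k)+\tfrac12\|\vp-\vq(k)\|_\calW^2 .
\]
\end{proposition}
\begin{proof}
The equality follows from Lemma \ref{lem:comp}(a) and (b). For the inequality, set $e:=u-Sk$, $\vtau:=\vphi-\nabla\tS k$ and $\rho:=Tk$. Then $\Lambda_\vp(z)=\tl_k(z)+(\vtau,\nabla z)$. Both multipliers vanish at $Sk-g$, and $\tl_k(\rho)=0$. Therefore
\begin{gather*}
(\vtau,\nabla\rho)=\Lambda_\vp(\rho),\qquad-(\nabla\rho,\nabla e)=(\lambda_k-\tl_k)(u-g),\\
\Lambda_\vp(u-g)=\Lambda_\vp(Sk-g)+\tl_k(u-g)+(\vtau,\nabla e).
\end{gather*}
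We expand the square of $\nabla u-\vphi=\nabla e-\vtau-\nabla\rho$ in \eqref{eq:L} and insert these identities, to obtain
\begin{align*}
\calL(\vp)={}&\Phi(k)+\|\nabla e\|^2-(\vtau,\nabla e)+\|\vtau\|^2\\
&+\Lambda_\vp(2\rho+Sk-g)+(2\lambda_k-\tl_k)(u-g).
\end{align*}
In the second line, the first term is nonnegative because $\vp\in\tK$, and the second by \eqref{eq:kkt} and Lemma \ref{lem:comp}(c). Young's inequality for $(\vtau,\nabla e)$ finishes the proof.
\end{proof}

\begin{theorem}[solution of the relaxed problem]\label{thm:relaxed}
There is a unique $f_*\in L^2(\Omega)$ such that
\begin{equation}\label{eq:fstar}
f_*+\beta^{-1}\big(\tS f_*-Sf_*\big)=f .
\end{equation}
It is the minimizer of $\Phi$, that is, the proximal point of $f$ for $\calG/\beta$. Set
\[
\vp_*:=(Sf_*,\nabla\tS f_*,-f_*),\qquad\ell:=\calL(\vp_*)=\min\Phi,\qquad C_\beta:=2+(1+2C_P^2)/\beta .
\]
Then $\vp_*$ is the unique minimizer of $\calL$ in $\tK$, and
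\begin{equation}\label{eq:coer}
\|\vp-\vp_*\|_\calW^2\le C_\beta\big(\calL(\vp)-\ell\big)\qquad\forall\vp\in\tK .
\end{equation}
\end{theorem}
\begin{proof}
By Theorem \ref{thm:convex}, $\Phi$ is differentiable and strongly convex. It therefore has a unique critical point $f_*$, characterized by \eqref{eq:fstar}, and $\Phi(k)\ge\Phi(f_*)+\beta\|k-f_*\|^2$. For $\vp=(u,\vphi,-k)\in\tK$, Proposition \ref{prop:split} then gives
\[
\calL(\vp)-\ell\ge\tfrac12\|\vp-\vq(k)\|_\calW^2+\beta\|k-f_*\|^2 .
\]
The Lipschitz bounds for $S$ and $\tS$ yield
\[
\|\vp-\vp_*\|_\calW\le\|\vp-\vq(k)\|_\calW+(1+2C_P^2)^{1/2}\|k-f_*\|,
\]
and \eqref{eq:coer} follows by the Cauchy--Schwarz inequality.
\end{proof}

The same argument can be run with $V$ in place of $\tV$, in which case $T=0$. It then returns F\"uhrer's estimate \cite[Theorem 1]{Fuhrer}, on any bounded open set:
\begin{equation}\label{eq:coer0}
\|\vp-\vp_0\|_\calW^2\le C_\beta\,\calL(\vp)\qquad\forall\vp\in K^\calW .
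\end{equation}

We next show that the single number $\calG(f)$ decides whether the relaxed problem has the right solution. We write $u_*:=Sf_*$.

\begin{proposition}[size of the defect]\label{prop:defect}
The following statements hold.
\begin{enumerate}[(a)]
\item $2\calG(f)/(1+C_P^2/\beta)\le\ell\le2\calG(f)$.
\item $\|\vp-\vp_0\|_\calW^2\ge2\calG(f)/(1+C_P^2)$ for all $\vp\in\tK$. Moreover, $\vp_*=\vp_0$ if and only if $\calG(f)=0$.
\item $u_*\le u_0$ and $\|\nabla(u_0-u_*)\|\le C_P\|Tf\|/\beta$.
\item Assume that $\calG(f)>0$ and that $u_0>g$ a.e.\ outside a compact subset of $\Omega$. Then $u_*\ne u_0$ for every $\beta>0$, and $\liminf_{\beta\to\infty}\beta\|\nabla(u_0-u_*)\|>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The upper bound is $\ell\le\Phi(f)$. By \eqref{eq:mono}, $T$ is $C_P$-Lipschitz from $L^2(\Omega)$ to $\tV$. Hence
\[
\|\nabla Tf\|\le\|\nabla Tf_*\|+C_P\|f-f_*\|\le(1+C_P^2/\beta)^{1/2}\ell^{1/2}.
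\]

(b) We have $\Lambda_\vp(Tf)\ge0$, whereas $\Lambda_{\vp_0}(Tf)=\lambda_f(Tf)=-\|\nabla Tf\|^2$ by Lemma \ref{lem:comp}(a). Thus
\[
\|\nabla Tf\|^2\le\Lambda_{\vp-\vp_0}(Tf)\le(1+C_P^2)^{1/2}\|\vp-\vp_0\|_\calW\|\nabla Tf\| .
\]
In particular, $\vp_*=\vp_0$ forces $\calG(f)=0$. Conversely, if $\calG(f)=0$, then $Tf=0$, so $f_*=f$ and $\vp_*=\vp_0$.

(c) By \eqref{eq:fstar}, for all $z\in V$,
\begin{equation}\label{eq:diff}
(\nabla(u_0-u_*),\nabla z)=\lambda_f(z)-\lambda_{f_*}(z)+\beta^{-1}(Tf_*,z).
\end{equation}
For $z=(u_*-u_0)^+\le u_*-g$, the left-hand side is $-\|\nabla z\|^2$ and the right-hand side is nonnegative. So $u_*\le u_0$. Next, \eqref{eq:mono} gives $\beta\|f-f_*\|^2=(Tf_*,f-f_*)\le(Tf,f-f_*)$. Hence $\|f-f_*\|\le\|Tf\|/\beta$, and we apply the Lipschitz bound for $S$.

(d) We take $z=u_*-g$ in \eqref{eq:diff}. Since $0\le z\le u_0-g$, both multipliers vanish, and
\begin{equation}\label{eq:bias}
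\beta\,(\nabla(u_0-u_*),\nabla(u_*-g))=(Tf_*,u_*-g).
\end{equation}
Suppose that $(Tk,u_0-g)=0$ for some $k$. By our assumption, $Tk$ then has compact support in $\Omega$, so $Tk=0$ by Lemma \ref{lem:comp}(c). If $u_*=u_0$, this observation and \eqref{eq:bias} give $Tf_*=0$. Then $f_*=f$ and $\calG(f)=0$, a contradiction. Finally, as $\beta\to\infty$ we have $f_*\to f$ and $u_*\to u_0$. The right-hand side of \eqref{eq:bias} tends to $(Tf,u_0-g)$, which is positive by the same observation.
\end{proof}

\section{Description of the method}\label{sec:method}

We recall the construction of \cite{ABBB}, with one addition. Let $C_m$ be a class of networks $(v_\vT,\vpsi_\vT,\eta_\vT)\colon\R^d\to\R\times\R^d\times\R$ with $m$ parameters. Let $\dD$ be a Lipschitz function on $\overline\Omega$ that is comparable to $\dist(\cdot,\partial\Omega)$. Let $a(s)=s^+$ or $a(s)=s^2$; these are the choices made in the analysis and in the experiments of \cite{ABBB}, respectively.

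The addition is a fixed field $\vom\in H(\Div;\Omega)$, multiplied by a trainable coefficient $t\in\R$ that we append to $\vT$. We denote by $W_m^\vom$ the set of triples $\vp_\vT=(u_\vT,\vphi_\vT,\gamma_\vT)$ with
\begin{equation}\label{eq:ansatz}
u_\vT=g+\dD\,a(v_\vT),\qquad\vphi_\vT=\vpsi_\vT+t\vom,\qquad\gamma_\vT=\Div\vphi_\vT+a(\eta_\vT).
\end{equation}
The \emph{original method} is the case $\vom=\bm0$, for which we write $W_m$. The discrete loss $L_N(\vT)$ is obtained from $\calL(\vp_\vT)$ by replacing each integral by its Monte Carlo approximation at the first $N$ points of an i.i.d.\ uniform sequence in $\Omega$.

The following notion of convergence is modeled on \cite[Theorem 4.3]{ABBB}.

\begin{definition}[convergence]\label{def:conv}
The method \emph{converges to} $\vq\in\calW$ if, for every $\eps>0$, all $m\ge m_0(\eps)$ and all $R\ge R_0(\eps,m)$, the following holds almost surely. Every sequence with $|\vT_N|\le R$ and $L_N(\vT_N)-\inf_{|\vT|\le R}L_N(\vT)\to0$ satisfies $\limsup_{N\to\infty}\|\vp_{\vT_N}-\vq\|_\calW\le\eps$.
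\end{definition}

\section{Convergence analysis}\label{sec:conv}

From now on we work under the conditions below, which we verify for the usual architectures in Section \ref{sec:arch}. None of them restricts $\Omega$.

\begin{assumption}\label{ass}
Let $Q$ be an open ball containing $\overline\Omega$.
\begin{enumerate}[1)]
\item The functions $v_\vT$ and $\vpsi_\vT$ are Lipschitz on $Q$, and $\eta_\vT\in L^\infty(Q)$.
\item In $X:=W^{1,4}(Q)\times H^1(Q;\R^d)\times L^4(Q)$, the distance from any given element to $C_m$ tends to $0$ as $m\to\infty$.
\item For all $m$ and $R$, almost surely, $\sup_{|\vT|\le R}|L_N(\vT)-\calL(\vp_\vT)|\to0$ as $N\to\infty$.
\end{enumerate}
\end{assumption}

\subsection{The closure of the network classes}
The effect of the field $\vom$ is encoded in
\[
b_\vom(z):=(\vom,\nabla z)+(\Div\vom,z),\qquad Z_\vom:=\{z\in\tV_+:b_\vom(z)=0\}.
\]
Since $b_\vom$ vanishes on $V$, we have $V_+\subset Z_\vom\subset\tV_+=Z_{\bm0}$.

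\begin{proposition}[closure]\label{prop:closure}
Let $K_\vom:=\{\vp\in\calW:u\ge g,\ \Lambda_\vp\ge0\text{ on }Z_\vom\}$. Then $W_m^\vom\subset K_\vom$ for all $m$, and $\dist(\vp,W_m^\vom)\to0$ for every $\vp\in K_\vom$. In particular, the closure of $\bigcup_mW_m$ is $\tK$.
\end{proposition}
\begin{proof}
The function $u_\vT-g$ is nonnegative and Lipschitz on $\overline\Omega$, and it vanishes on $\partial\Omega$. It thus belongs to $V_+$. For $z\in Z_\vom$, the field $z\vpsi_\vT$ lies in $H^1(Q;\R^d)$ and has compact support, so
\[
\Lambda_{\vp_\vT}(z)=\int_Q\Div(z\vpsi_\vT)+t\,b_\vom(z)+(a(\eta_\vT),z)=(a(\eta_\vT),z)\ge0 .
\]
This proves the inclusion.

For both choices of $a$, composition with $a$ is continuous from $W^{1,4}(Q)$ to $H^1(Q)$ and from $L^4(Q)$ to $L^2(Q)$. Hence \eqref{eq:ansatz} defines a continuous map from $X\times\R$ to $\calW$. By condition 2), it suffices to show that its range is dense in $K_\vom$. We may treat $u$ and $(\vphi,\gamma)$ separately.

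Nonnegative Lipschitz functions $\xi$ with compact support in $\Omega$ are dense in $V_+$. Given such a $\xi$ and $\delta>0$, we extend $\xi/\dD$ by zero. The function $\xi/\dD+\delta$ is Lipschitz on $Q$ and at least $\delta$, so it equals $a(v)$ for a Lipschitz function $v$. Then $\dD\,a(v)=\xi+\delta\dD$, which tends to $\xi$ in $V$ as $\delta\to0$.

For the other two components, the range contains the convex cone
\[
\mathcal C:=\{(\vpsi+t\vom,\ \Div\vpsi+t\Div\vom+\mu):\ \vpsi\in C_c^\infty(\R^d;\R^d),\ t\in\R,\ 0\le\mu\in L^\infty(\Omega)\}.
\]
Suppose that $(\vphi,\gamma)$ is not in the $L^2$-closure of $\mathcal C$. By the Hahn--Banach theorem, there is $(\bm\sigma,z)\in L^2(\Omega;\R^d)\times L^2(\Omega)$ whose inner product is nonnegative with every element of $\mathcal C$ and negative with $(\vphi,\gamma)$. Varying $\mu$ shows that $z\ge0$. Varying $\vpsi$ gives
\[
(\bm\sigma,\vpsi)+(z,\Div\vpsi)=0\qquad\forall\vpsi\in C_c^\infty(\R^d;\R^d).
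\]
This means that the zero extension of $z$ belongs to $\tV$, with $\nabla z=\bm\sigma$. Varying $t$ gives $b_\vom(z)=0$. Thus $z\in Z_\vom$ and $(\gamma,z)+(\vphi,\nabla z)<0$, so no triple $(u,\vphi,\gamma)$ belongs to $K_\vom$.
\end{proof}

The next lemma shows that one linear functional detects whether a nonnegative element of $\tV$ belongs to $V$. Let $\Pi\colon\tV\to V$ be the orthogonal projection. Let $w\in V$ be the \emph{torsion function}, defined by $-\Delta w=1$ in $\Omega$; it is positive in $\Omega$.

\begin{lemma}[torsion field]\label{lem:torsion}
If $z\in\tV_+$, then $z\ge\Pi z$ and $b_{\nabla w}(z)=-\int_\Omega(z-\Pi z)$. In particular, $b_{\nabla w}<0$ on $\tV_+\setminus V$.
\end{lemma}
\begin{proof}
The function $y:=(\Pi z-z)^+$ satisfies $0\le y\le(\Pi z)^+$, so $y\in V$ by \eqref{eq:ideal}. Hence $\|\nabla y\|^2=(\nabla(\Pi z-z),\nabla y)=0$. Moreover, $(\nabla w,\nabla z)=(\nabla w,\nabla\Pi z)=(1,\Pi z)$ and $\Div\nabla w=-1$.
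\end{proof}

\subsection{Convergence of the method}
We can now identify the limit of the original method.

\begin{theorem}[limit on an arbitrary open set]\label{thm:limit}
On every bounded open set, the original method converges to $\vp_*=(Sf_*,\nabla\tS f_*,-f_*)$, with $f_*$ given by \eqref{eq:fstar}. Moreover, $\inf_{W_m}\calL\ge\ell$ for all $m$, and $\inf_{W_m}\calL\to\ell$ as $m\to\infty$.
\end{theorem}
\begin{proof}
The statements on $\inf_{W_m}\calL$ follow from Proposition \ref{prop:closure}, Theorem \ref{thm:relaxed} and the continuity of $\calL$. Given $\eps>0$, for all large $m$ there is therefore a parameter $\vT^m$ with $\calL(\vp_{\vT^m})\le\ell+\eps^2/C_\beta$. Let $R\ge|\vT^m|$, and let $\vT_N$ be as in Definition \ref{def:conv}. By condition 3), almost surely,
\[
\limsup_{N\to\infty}\calL(\vp_{\vT_N})=\limsup_{N\to\infty}L_N(\vT_N)\le\lim_{N\to\infty}L_N(\vT^m)\le\ell+\eps^2/C_\beta .
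\]
Since $W_m\subset\tK$, we conclude by \eqref{eq:coer}.
\end{proof}

As a consequence, we obtain the exact class of sets that can replace Lipschitz domains in the theory of \cite{ABBB}.

\begin{theorem}[Kac regularity]\label{thm:kac}
For any $\beta>0$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\Omega$ is Kac regular;
\item the original method converges to $\vp_0$ for all $f\in L^2(\Omega)$ and $g\in H^1_0(\Omega)$;
\item for $f=1$ and $g=0$, the limit displacement $u_*$ equals $u_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
If (i) holds, then $T=0$ and $\vp_*=\vp_0$, so Theorem \ref{thm:limit} gives (ii). Since the limit is unique, (ii) implies (iii). Assume (iii). For these data $u_0=w>0$, and Proposition \ref{prop:defect}(d) forces $\calG(1)=0$, that is, $\tS1=w$. Then $b_{\nabla w}=\tl_1$ is nonnegative on $\tV_+$. Lemma \ref{lem:torsion} gives $\tV_+\subset V$, and therefore $\tV=V$.
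\end{proof}

By Proposition \ref{prop:defect}, increasing $\beta$ reduces the error in the displacement at the rate $1/\beta$, and in general no faster. It does not correct the flux, which tends to $\nabla\tS f$. The enrichment corrects both.

\begin{theorem}[one parameter suffices]\label{thm:repair}
The method with classes $W_m^\vom$ converges to $\vp_0$ for all $f$ and $g$ if and only if
\begin{equation}\label{eq:detect}
b_\vom(z)\ne0\qquad\forall z\in\tV_+\setminus V .
\end{equation}
On every bounded open set, the field $\vom=\nabla w$ satisfies \eqref{eq:detect}.
\end{theorem}
\begin{proof}
If \eqref{eq:detect} holds, then $Z_\vom=V_+$ and $K_\vom=K^\calW$. Proposition \ref{prop:closure} gives $\inf_{W_m^\vom}\calL\to0$. We then repeat the proof of Theorem \ref{thm:limit}, with \eqref{eq:coer0} in place of \eqref{eq:coer}.

Conversely, suppose that there is $z\in Z_\vom\setminus V$. For $f=1$ and $g=0$, Lemma \ref{lem:torsion} gives $\Lambda_{\vp_0}(z)=b_{\nabla w}(z)<0$. So $\vp_0$ lies outside the closed set $K_\vom$, which contains every $W_m^\vom$. The last assertion is part of Lemma \ref{lem:torsion}.
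\end{proof}

The field $\nabla w$ does not depend on $f$ or $g$, but it is rarely explicit. For concrete geometries, \eqref{eq:detect} allows much simpler choices; see Example \ref{ex:repair}.

\begin{remark}
Theorem \ref{thm:repair} depends on the constraint $\gamma\ge\Div\vphi$ being one-sided. If $\tV/V$ has infinite dimension, as on the slit disk, then no finite set of fields $\vom_j$ makes the networks dense in $H(\Div;\Omega)$. Indeed, there is a nonzero $z\in\tV$, orthogonal to $V$, with $b_{\vom_j}(z)=0$ for all $j$. The functional $\vphi\mapsto b_\vphi(z)$ vanishes on the enriched networks, but not at the divergence-free field $\nabla z$.
\end{remark}

\subsection{Properties of the usual architectures}\label{sec:arch}
The following result covers the networks used in the experiments of \cite{ABBB}. Its proof combines standard arguments.

\begin{proposition}[architectures]
Let $C_m$ consist of fully connected feedforward networks of fixed depth, with at least one hidden layer, all of whose widths tend to infinity with $m$. Suppose that each hidden layer uses the ReLU or the SoftPlus activation, except that one layer of $\eta_\vT$ may use the Heaviside function. Then Assumption \ref{ass} holds.
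\end{proposition}
\begin{proof}
Condition 1) is clear. For 2), polynomials are dense in $X$, and each is a finite sum of univariate polynomials of linear forms. On a bounded interval, a univariate polynomial is a $W^{1,\infty}$ limit of piecewise linear interpolants and a uniform limit of step functions. Moreover, if $\sigma$ is the SoftPlus function, then $\sigma(ns)/n\to s^+$ in $W^{1,4}_{\rm loc}(\R)$. This settles the case of one hidden layer. Additional layers can transmit their input unchanged, because $s=\sigma(s)-\sigma(-s)$ for both ReLU and SoftPlus.

For 3), we expand the integrand of $\calL(\vp_\vT)$ as a finite sum $\sum_jh_j(x)F_j(\vT,x)$. Here $h_j\in L^1(\Omega)$ does not depend on $\vT$, and $F_j$ is a polynomial in $t$, $a(v_\vT)$, $\nabla a(v_\vT)$, $\vpsi_\vT$, $\Div\vpsi_\vT$ and $a(\eta_\vT)$. We set derivatives to zero where they do not exist. Each $F_j$ is Borel, bounded for $|\vT|\le R$ and $x\in Q$, and definable in the real exponential field.

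That structure is o-minimal \cite{Wilkie}, and a definable family of sets in an o-minimal structure has finite VC dimension \cite{Laskowski}. Hence $\{F_j(\vT,\cdot):|\vT|\le R\}$ is a VC-subgraph class, and so is its product with $h_j$ \cite[Lemma 2.6.18]{vdVW}. A VC-subgraph class with a Borel parametrization and an integrable envelope satisfies the uniform strong law of large numbers \cite[Example 2.3.5, Theorems 2.4.3 and 2.6.7]{vdVW}. Summing over $j$ gives 3).
\end{proof}

\section{Examples}\label{sec:ex}

In this section $\beta=1$ and $B$ is the unit disk of $\R^2$. All bounds are obtained analytically.

\begin{example}[The slit disk]\label{ex:slit}
We take the data of \cite[Example 5.2]{ABBB} as stated there: $\Omega=B\setminus\Gamma$ with $\Gamma=\{0\}\times[0,1]$, $f=0$, and
\[
g(x)=\big(10e^{-30|x-(-0.4,-0.5)|^2}-1\big)^++\big(15e^{-30|x-x_*|^2}-1\big)^+,\qquad x_*=(-0.4,0.5).
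\]
The support of $g$ is a compact subset of $B\cap\{x_1<-0.09\}$. We have $\tV=H^1_0(B)$, and we may take $C_P^2=j_{0,1}^{-2}<0.173$, where $j_{0,1}$ is the first zero of the Bessel function $J_0$. We claim that
\begin{equation}\label{eq:gap}
2\calG(0)>38.8 .
\end{equation}
By Propositions \ref{prop:defect} and \ref{prop:closure}, this implies that every network of the original method, whatever its size, satisfies
\[
\calL(\vp_\vT)>33,\qquad\|\vp_\vT-\vp_0\|_\calW>5.7 .
\]
Furthermore, $u_0>0$ in $\Omega$ by the strong minimum principle. Proposition \ref{prop:defect}(d) thus applies, and the displacement itself converges to a wrong function.

To prove \eqref{eq:gap}, let $G_B$ and $G_\Omega$ be the Green functions of $B$ and $\Omega$ with singularity $-\log|x-x_*|$. Their difference $h:=G_B-G_\Omega$ is harmonic in $\Omega$, and $0\le h\le G_B$. Let $D$ be the disk of radius $0.1$ about $x_*$, and let $\mu:=2\pi\chi_D/|D|$. By the mean value property, the solutions of $-\Delta y=\mu$ in $\tV$ and in $V$ agree outside $D$ with $G_B$ and $G_\Omega$. Their difference is harmonic in $\Omega$, so it equals $h$. Consequently $h\in\tV$, $\Pi h=0$, and
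\begin{equation}\label{eq:h}
(\nabla h,\nabla z)=(\mu,z-\Pi z)\quad\forall z\in\tV,\qquad\|\nabla h\|^2=2\pi h(x_*).
\end{equation}

Put $\kappa:=|x_*|=\sqrt{0.41}$ and $A:=10.1/1.88$. In $\overline D$ we have $g\ge15e^{-0.3}-1>10.1$. On $\partial D$ we have, in complex notation,
\[
G_B(x)=\log\frac{|1-x\bar x_*|}{|x-x_*|}\le\log(5.9+\kappa)<1.88 .
\]
The function $\tilde u:=\tS0$ is superharmonic in $B$ and $\tilde u\ge g$. The maximum principle gives $\tilde u\ge AG_B\ge Ah$ in $B\setminus D$, and $Ah\le10.1\le\tilde u$ in $D$. We may thus apply \eqref{eq:h} and Lemma \ref{lem:torsion} to $z=\tilde u-Ah\in\tV_+$, which yields
\[
(\nabla h,\nabla T0)=(\nabla h,\nabla\tilde u)\ge A\|\nabla h\|^2 .
\]
Therefore $2\calG(0)=\|\nabla T0\|^2\ge2\pi A^2h(x_*)$.

It remains to compute $h(x_*)$. The rotation $\zeta=x_2-ix_1$ maps $\Gamma$ to $[0,1]$ and $x_*$ to $\zeta_*=0.5+0.4i$, with $|\zeta_*|=|1-\zeta_*|=\kappa$. Then $s=\sqrt\zeta$ maps $\Omega$ onto the upper half disk, where
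\[
G_\Omega=\log\left|\frac{(1-s\bar s_*)(s-\bar s_*)}{(s-s_*)(1-ss_*)}\right| .
\]
Letting $s\to s_*$ and using $2(\operatorname{Im}s_*)^2=\kappa-\frac12$, we obtain
\[
h(x_*)=\log\frac{(1+\kappa)\kappa}{4|s_*|\operatorname{Im}s_*}=\frac12\log\frac{\kappa(1+\kappa)^2}{8\kappa-4}>0.214 .
\]
Since $2\pi A^2\cdot0.214>38.8$, this proves \eqref{eq:gap}.

The final loss reported in \cite{ABBB} for this example is $42.46$, which has the same order as our bound. That value is a Monte Carlo estimate and our bound ignores one of the two peaks, so we draw no finer conclusion from the comparison.
\end{example}

\begin{example}[An explicit enrichment]\label{ex:repair}
On the same domain, let
\[
\vom(x):=\big(\operatorname{sign}(x_1)\,x_2^+,\ 0\big).
\]
This field is bounded and divergence free in $\Omega$. Integrating along horizontal lines gives
\[
b_\vom(z)=-2\int_0^1x_2\,z(0,x_2)\,dx_2\qquad\forall z\in H^1_0(B).
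\]
If $z\ge0$ and $b_\vom(z)=0$, then the trace of $z$ on $\Gamma$ vanishes. The Poincar\'e inequality on circles about the origin gives $z/|x|\in L^2(B)$. An angular partition of unity then splits $z$ into two functions, each in $H^1_0$ of a sector contained in $\Omega$, so $z\in V$. Hence \eqref{eq:detect} holds. With the flux $\vpsi_\vT+t\vom$, the method converges to the exact solution for all $f$ and $g$.
\end{example}

\begin{example}[A thin notch]
The defect also affects Lipschitz domains close to the slit disk. We keep the data of Example \ref{ex:slit}, and consider $\Omega_\eps:=B\setminus([-\eps,\eps]\times[0,1])$ with $0<\eps\le0.05$. Let $\vp_\eps=(u_\eps,\nabla u_\eps,0)$ be the exact solution on $\Omega_\eps$, and let $z:=\tilde u-u_\eps\in H^1_0(B)$. Remark \ref{rem:nested} and the inclusion $H^1_0(\Omega_\eps)\subset V$ give $z\ge0$ and
\[
-\int_{\Omega_\eps}\nabla u_\eps\cdot\nabla z=\int_B|\nabla z|^2\ge2\calG(0).
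\]
In $B\cap\{x_1>-0.09\}$ we have $\tilde u>0=g$, so $\tilde u$ is harmonic there. As it vanishes on $\partial B$, it is Lipschitz on $B\setminus\Omega_{0.05}$. For any network of the original method on $\Omega_\eps$, it follows that
\[
\int_{\Omega_\eps}(\gamma_\vT z+\vpsi_\vT\cdot\nabla z)\ge-\int_{B\setminus\Omega_\eps}\Div(\tilde u\vpsi_\vT)\ge-C\eps\|\vpsi_\vT\|_{W^{1,\infty}(B)},
\]
with $C$ independent of $\eps$ and of the network. We add the two displays and argue as in Proposition \ref{prop:defect}(b). With the $\calW$-norm taken over $\Omega_\eps$, the result is
\[
\|\vp_\vT-\vp_\eps\|_\calW\ge5.7-C\eps\|\vpsi_\vT\|_{W^{1,\infty}(B)} .
\]
Thus the original method converges on each $\Omega_\eps$, but an error below $5$ already requires $\|\vpsi_\vT\|_{W^{1,\infty}(B)}\ge c/\eps$ with $c>0$.
\end{example}

\begin{thebibliography}{99}
\bibitem{ABBB} G.~Acosta, E.~Bel\'en, F.~M. Bersetche, and J.~P. Borthagaray. A deep first-order system least squares method for the obstacle problem. arXiv:2508.19412, 2025.
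\bibitem{Alphonse} A.~Alphonse, M.~Hinterm\"uller, A.~Kister, C.~H. Lun, and C.~Sirotenko. A neural network approach to learning solutions of a class of elliptic variational inequalities. \emph{J. Mach. Learn. Res.}, 27(157):1--48, 2026.
\bibitem{BB} F.~M. Bersetche and J.~P. Borthagaray. A deep first-order system least squares method for solving elliptic PDEs. \emph{Comput. Math. Appl.}, 129:136--150, 2023.
\bibitem{Cai} Z.~Cai, J.~Chen, M.~Liu, and X.~Liu. Deep least-squares methods: an unsupervised learning-based numerical method for solving elliptic PDEs. \emph{J. Comput. Phys.}, 420:109707, 2020.
\bibitem{Cervera} R.~Cervera, P.~Ciarlet, A.~Rozanova-Pierrat, and A.~Teplyaev. Tangential and normal traces for extension domains with non-Lipschitz boundaries. arXiv:2608.12930, 2026.
\bibitem{CHM} S.~N. Chandler-Wilde, D.~P. Hewett, and A.~Moiola. Sobolev spaces on non-Lipschitz subsets of $\R^n$ with application to boundary integral equations on fractal screens. \emph{Integral Equations Operator Theory}, 87:179--224, 2017.
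\bibitem{Costabel} M.~Costabel. A coercive bilinear form for Maxwell's equations. \emph{J. Math. Anal. Appl.}, 157:527--541, 1991.
\bibitem{Damircheli} D.~Damircheli. Certified neural approximations for parabolic obstacle problems. arXiv:2610.24202, 2026.
\bibitem{Fuhrer} T.~F\"uhrer. First-order least-squares method for the obstacle problem. \emph{Numer. Math.}, 144:55--88, 2020.
\bibitem{GR} V.~Girault and P.-A. Raviart. \emph{Finite Element Methods for Navier--Stokes Equations}. Springer, 1986.
\bibitem{HZ} I.~W. Herbst and Z.~Zhao. Sobolev spaces, Kac-regularity, and the Feynman--Kac formula. In \emph{Seminar on Stochastic Processes, 1987}, pages 171--191. Birkh\"auser, 1988.
\bibitem{Khan} A.~Khan, K.-A. Mardal, and S.~Mishra. Mixed consistent PINNs for elliptic obstacle problems with stability analysis. arXiv:2604.01719, 2026.
\bibitem{Laskowski} M.~C. Laskowski. Vapnik--Chervonenkis classes of definable sets. \emph{J. London Math. Soc. (2)}, 45:377--384, 1992.
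\bibitem{LZ} T.~Luo and Q.~Zhou. On residual minimization for PDEs: failure of PINN, modified equation, and implicit bias. arXiv:2310.18201, 2023.
\bibitem{Mignot} F.~Mignot. Contr\^ole dans les in\'equations variationelles elliptiques. \emph{J. Funct. Anal.}, 22:130--185, 1976.
\bibitem{RW} A.-T. Rauls and G.~Wachsmuth. Generalized derivatives for the solution operator of the obstacle problem. \emph{Set-Valued Var. Anal.}, 28:259--285, 2020.
\bibitem{Tseng} Y.-H. Tseng, T.-S. Lin, W.-F. Hu, and M.-C. Lai. A cusp-capturing PINN for elliptic interface problems. arXiv:2210.08424, 2022.
\bibitem{vdVW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{Wilkie} A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9:1051--1094, 1996.
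\bibitem{Wirth} M.~Wirth. Stability of Kac regularity under domination of quadratic forms. arXiv:1709.04164, 2017.
\bibitem{Zhang} S.~Zhang. FOSLS-deRhaNN: native de Rham neural classes for $H(\mathrm{div})$ and $H(\mathrm{curl})$ with applications to first-order system least-squares neural network methods for partial differential equations. arXiv:2610.08016, 2026.
\bibitem{DEDEM} L.~Zhao and Q.~Shao. DEDEM: discontinuity embedded deep energy method for solving fracture mechanics problems. arXiv:2407.11346, 2024.
\end{thebibliography}

\end{document}
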